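\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\Rg}{\mathcal R_{\rm gen}}
\newcommand{\Rp}{\mathcal R_{\rm pred}}
\newcommand{\Rd}{\mathcal R_{\rm drift}}
\newcommand{\cA}{\mathcal A}
\newcommand{\sK}{\mathsf K}

\title{Schr\"odinger Bridge Time Series from a Single Ergodic Trajectory:\\
Mixing-Free Guarantees and a Sharp Memory Threshold}
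\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze the kernel estimator of Schr\"odinger bridge time-series (SBTS) drifts when the data are one trajectory of length $M$ and the memory $L$ grows with $M$, a case left open by Mazhar and Pham. We use a Gaussian kernel of bandwidth $h$, extend the data periodically, and stop each bridge at a time matched to $h$. The series need only be stationary and ergodic, with finite variance and finite differential entropy rate.

Let $I(h)$ be the mutual information rate between the series and its perturbation by noise of size $h$. Let $L\to\infty$ and $h\to0$ with $LI(h)/\log M\to c<\infty$. If $c<1$, the estimator, evaluated along the observed path at perturbed pasts, recovers the infinite-memory drift in mean square up to the terminal time. If the series is also a stationary function of an i.i.d.\ sequence, the generated and true series can be coupled to coincide exactly at all but a vanishing fraction of dates, uniformly in the horizon. If $c>1$, both conclusions fail and the generator replays stretches of its training data. The same threshold governs generation of the perturbed series at a fixed bandwidth. For Markov series with $p\ge2$ moments and entropic smoothness $\beta\le1$, a mixing-free finite-sample inequality gives the minimax drift rate up to one logarithm.
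\end{abstract}

\section{Introduction}

The SBTS method \cite{hhp} represents a time series by a diffusion with a path-dependent drift, estimates that drift by kernel regression, and simulates the result. It requires no optimization and performs well in benchmarks \cite{alouadi}. Its rate theory \cite{mp,sheng} assumes many independent copies of the series on a fixed grid. A market or a climate supplies only one history, and the user must decide how much of the past to condition on. Mazhar and Pham \cite[Section 6]{mp} single out this problem, one trajectory with a growing past, as lying beyond their methods.

We solve it for the Gaussian-kernel estimator with matched stopping. One trajectory suffices whenever the series is stationary and ergodic, has finite variance, and has a bridge of finite cost per unit time. The usable memory has a sharp limit,
\[
L\approx\frac{\log M}{I(h)} .
\]
Below this limit the estimator learns the dynamics. Above it, the generator copies the data.

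\paragraph{Problem and scope.}
We observe $X_1,\dots,X_M\in\R^d$. The target is the SBTS drift given the entire past, together with the law of the series. The threshold theorems assume no mixing rate, Markov property, smoothness, density floor, or bounded support. Without a mixing rate, the trajectory may miss a prescribed region for arbitrarily long. We therefore integrate errors along observed or generated paths, whereas \cite{mp} takes a supremum over a fixed query set.

\paragraph{Why this is nontrivial.}
The regression dimension $Ld$ diverges, the training windows overlap, and the ergodic theorem supplies no rate. The generator feeds its output back into the estimator, so errors can accumulate. Finally, the empirical bridge ends on a training value, so its drift has infinite energy near the terminal time even when the true drift does not.

\paragraph{Contributions.}
\begin{enumerate}
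\item \textbf{A finite-sample inequality without mixing.} For every stationary series with finite variance and entropy rate, the generation, prediction and drift risks are controlled by an entropy bias and a variance term that depends only on the law of one window (Theorem~\ref{thm:finite}).
\item \textbf{A sharp memory threshold.} For ergodic series, the transition from consistency to replay occurs at $LI(h)/\log M=1$ (Theorem~\ref{thm:threshold}). For $h\to0$ we assume finite variance and entropy rate. For fixed $h$ we need only finite variance and $I(h)>0$, and the target is the perturbed series.
\item \textbf{Generation over arbitrary horizons.} Below the threshold, if the series is also a stationary function of an i.i.d.\ sequence, the generated law converges in Ornstein's distance with Hamming cost. Above the threshold it does not (Theorem~\ref{thm:dbar}).
\item \textbf{Minimax optimality.} For order-$L$ Markov series with $p\ge2$ moments and entropic smoothness $\beta\le1$, the drift risk is within a factor $\log M$ of a lower bound that already holds for uniformly ergodic chains (Theorem~\ref{thm:minimax}).
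\end{enumerate}

\section{Related Work}

The drift formula and its kernel estimator are due to Hamdouche, Henry-Labord\`ere and Pham \cite{hhp}. Mazhar and Pham \cite{mp} obtain uniform rates, a central limit theorem and adaptation for independent pairs, with bounded support and away from the terminal time. Sheng, Song and Sun \cite{sheng} prove Wasserstein convergence of a regularized Euler scheme on a fixed grid, from independent paths with smooth density ratios. Bocchi \cite{bocchi} proves consistency of regularized kernel drifts for more general references. Wieck-Sosa and Shalizi \cite{wieck} study generation with infinite memory when the past has a finite-dimensional sufficient statistic.

With matched stopping, the SBTS generator coincides with the kernel Markov bootstrap of Rajarshi \cite{raj}. Henter, Leijon and Kleijn \cite{henter} note that periodic extension makes the kernel density estimate its stationary law, and that narrow bandwidths make it follow training segments. For independent samples, Biroli and M\'ezard \cite{bm} describe the condensation of high-dimensional kernel weights. Hunt, Kamb and Ganguli \cite{hunt} locate memorization where a mutual information reaches the logarithm of the sample size. Our threshold has the same form, but concerns overlapping windows of an arbitrary ergodic trajectory.

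For finite alphabets, Ornstein and Weiss showed that one path reveals any Bernoulli process \cite{ow90} and that blocks recur on the scale given by the entropy \cite{ow93}. These theorems are the models for ours; see also \cite{ms,talata}, and \cite{dk} for approximate matching. Universal prediction of real-valued ergodic series is possible with estimators built from quantization \cite{mya,debowski}. Mixing-free bounds for other estimators of Markov transitions appear in \cite{sart,hjw,agnostic}.

\paragraph{Technical distinction from earlier arguments.}
Counting repeated words does not apply to soft weights on a continuous space, where a single exact observation may determine the whole future. Our recurrence lemma compares the kernel weights with block predictions made from a quantized past, using likelihood-ratio bounds in the manner of Barron \cite{barron}. The finite-sample inequality starts from the be-the-leader argument of online learning \cite{cbl}. It then separates, at each point of window space, the times before and after that point has received one observation's worth of kernel mass. Neither argument uses a concentration inequality for the data.

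\section{Problem Setup and Estimator}

Let $(X_i)_{i\in\Z}$ be a stationary series in $\R^d$, observed at unit spacing. Write $X_a^b=(X_a,\dots,X_b)$ and $\nu_j=\mathrm{Law}(X_j\mid X_{<j})$. The SBTS diffusion interpolates the series by independent standard Brownian bridges $W^j$:
\[
S^j_t=(1-t)X_{j-1}+tX_j+W^j_t,\qquad 0\le t\le1 .
\]
Its drift \cite{hhp} is $\alpha^*_j(t)=a_{\nu_j}(t,S^j_t;X_{j-1})$, where
\begin{equation}\label{eq:drift}
a_\nu(t,x;x_0)=\frac1{1-t}\left(\frac{\int yF(t,x_0,x,y)\,\nu(dy)}{\int F(t,x_0,x,y)\,\nu(dy)}-x\right),
\qquad F(t,x_0,x,y)=e^{-\frac{|y-x|^2}{2(1-t)}+\frac{|y-x_0|^2}{2}} .
\end{equation}
Let $\varphi_h$ be the centered Gaussian density with covariance $h^2\mathrm{Id}$, in any dimension. Let $(Z_i)$ be independent standard Gaussian vectors, independent of everything else, and put $Y_i=X_i+hZ_i$. We write $f_k$ for the density of $Y_1^k$, and set
\[
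q(y\mid\xi)=f_{L+1}(\xi,y)/f_L(\xi),\qquad \rho_j=\nu_j*\varphi_h .
\]

\paragraph{Kernel plug-in estimator.}
Let $(\bar X_i)_{i\in\Z}$ be the $M$-periodic extension of $X_1,\dots,X_M$. Training indices are read modulo $M$. For $\xi\in(\R^d)^L$ define
\[
\hat f_k=\frac1M\sum_{j=1}^M\varphi_h(\cdot-\bar X_{j-k}^{j-1}),\qquad
w_j(\xi)=\frac{\varphi_h(\xi-\bar X_{j-L}^{j-1})}{M\hat f_L(\xi)},\qquad
\hat\nu(\xi)=\sum_{j=1}^Mw_j(\xi)\,\delta_{X_j}.
\]
The drift $a_{\hat\nu(\xi)}$ is the Nadaraya--Watson estimator of \cite{hhp,mp}, with a Gaussian kernel and with windows of one trajectory as samples.

\paragraph{Matched stopping.}
Put $\tau=1/(1+h^2)$ and draw an initial window $\hat Y_{1-L}^0$ from $\hat f_L$. Given $\xi=\hat Y_{n-L}^{n-1}$ and $x_0=\hat Y_{n-1}$, run the unit-volatility diffusion $S$ with drift $a_{\hat\nu(\xi)}(\cdot,\cdot\,;x_0)$ from $x_0$ until time $\tau$. Then extrapolate linearly:
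\[
\hat Y_n=x_0+(S_\tau-x_0)/\tau .
\]
Let $\hat Q$ be the law of $(\hat Y_n)_{n\ge1}$ given the data.

By Proposition~\ref{prop:bridge} below, a step can be simulated exactly: draw an \emph{anchor} $J_n$ from the weights $w(\xi)$, then add noise with density $\varphi_h$ to $X_{J_n}$. The transition density is therefore
\[
\hat q(y\mid\xi)=\sum_jw_j(\xi)\varphi_h(y-X_j)=\hat f_{L+1}(\xi,y)/\hat f_L(\xi).
\]
The first $L$ and the last $L$ coordinates of $\hat f_{L+1}$ both have density $\hat f_L$. Hence $\hat Q$ is stationary \cite{henter}. It is ergodic because $\hat q>0$.

\paragraph{Risks.}
The \emph{generation risk} is the error per step at the states that the generator visits:
\[
\Rg=\E\int\hat f_L(\xi)\,\KL\bigl(\hat q(\cdot\mid\xi)\,\|\,q(\cdot\mid\xi)\bigr)\,d\xi .
\]
Let $q_j$ be the version of $\hat q$ built only from the windows $X_{i-L}^i$ with $L<i\le j$. The \emph{prediction risk} is the out-of-sample error
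\[
\Rp=\frac1M\sum_{j=L+2}^M\E\int\Bigl(q_{j-1}(y\mid Y_{j-L}^{j-1})^{1/2}-\rho_j(y)^{1/2}\Bigr)^2dy .
\]
The \emph{drift risk} compares the estimator with the true infinite-memory drift along the observed path, over whole time intervals:
\[
\Rd=\frac1{2M}\sum_{j=L+1}^M\E\int_0^1|\hat\alpha_j(t)-\alpha_j^*(t)|^2dt,\qquad
\hat\alpha_j(t)=a_{\hat\nu(Y_{j-L}^{j-1})}(t,S_t^j;X_{j-1})\,\mathbf 1_{\{t\le\tau\}} .
\]
The kernel is queried at the perturbed past, as it is during generation.

\subsection{Assumptions}

Write $\ent$ for differential entropy. Define
\[
H_L(h)=\ent(Y_0\mid Y_{-L}^{-1}),\qquad H(h)=\lim_{L\to\infty}H_L(h),\qquad h\ge0 .
\]
For $h>0$, put $H_Z(h)=\frac d2\log(2\pi eh^2)$. Then $I(h)=H(h)-H_Z(h)$ is the mutual information rate between $X$ and $Y$.

\begin{assumption}[Finite variance]\label{ass:var}
$X$ is stationary and $m_2=\E|X_0|^2<\infty$.
\end{assumption}

\begin{assumption}[Finite energy]\label{ass:energy}
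The entropy rate of $X$ is finite: $H(0)>-\infty$.
\end{assumption}

\begin{remark}[Meaning of finite energy]
Proposition~\ref{prop:bridge} gives
\[
\tfrac12\E\int_0^1|\alpha^*_1(t)|^2dt=\tfrac12\E|X_1-X_0|^2+\tfrac d2\log2\pi-H(0).
\]
So Assumption~\ref{ass:energy} says exactly that the drift to be estimated is square integrable.
\end{remark}

\begin{assumption}[Asymptotic regimes]\label{ass:regime}
$X$ is ergodic and satisfies Assumption~\ref{ass:var}. As $M\to\infty$, we have $L=L_M\to\infty$ and
\[
L_MI(h_M)/\log M\longrightarrow c\in[0,\infty),
\]
and one of the following holds.
\begin{enumerate}
\item[(V)] \emph{Vanishing bandwidth:} $h_M\to h_\infty:=0$, and Assumption~\ref{ass:energy} holds.
\item[(F)] \emph{Fixed bandwidth:} $h_M\equiv h_\infty>0$, and $I(h_\infty)>0$.
\end{enumerate}
\end{assumption}

In regime (V), $I(h)=d\log(1/h)+O(1)$, so $Mh^{Ld}=M^{1-c+o(1)}$. Regime (F) does not require $X$ to have a density.

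\section{Main Results}

\subsection{Deterministic transfer from drifts to densities}

Let $\P_\nu$ be the law of a Brownian bridge from $x_0$ to an independent endpoint with law $\nu$. The following is a form of F\"ollmer's entropy formula \cite{follmer}.

\begin{proposition}[Bridge identity]\label{prop:bridge}
Let $h\ge0$ and $\tau=1/(1+h^2)$. Under $\P_\nu$ the path $S$ has drift $a_\nu$, and $x_0+(S_\tau-x_0)/\tau$ has law $\nu*\varphi_h$. For any law $\nu'$,
\[
\tfrac12\E_{\P_\nu}\int_0^\tau|a_\nu-a_{\nu'}|^2(t,S_t;x_0)\,dt=\KL(\nu*\varphi_h\,\|\,\nu'*\varphi_h),
\]
where $\nu*\varphi_0$ means $\nu$.
\end{proposition}

Thus $\Rg$ is also an integrated squared drift error, measured along generated paths. By stationarity it is the same at every generated date.

\subsection{Finite-sample bound}

Put $D=(L+1)d$, $s=1+m_2/h^2$ and $\delta=M^{-1}(2\pi h^2)^{-D/2}$. Define
\[
B(L,h)=H_L(h)-H(0),\qquad V=\int_{\R^D}\delta\log\Bigl(1+\frac{f_{L+1}(z)}{\delta}\Bigr)dz\in(0,1].
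\]
The bias $B$ measures the effect of truncating and perturbing the series. The variance term $V$ plays the role of the number of occupied kernel cells divided by $M$.

\begin{theorem}[Bias--variance inequality without mixing]\label{thm:finite}
Under Assumptions~\ref{ass:var} and~\ref{ass:energy}, for all $h>0$, $L\ge1$ and $M\ge L+2$,
\[
\Rg+\Rp\le B(L,h)+\mathcal E,\qquad \Rd\le4B(L,h)+2\mathcal E+2m_2h^2,
\]
where
\[
\mathcal E=C_d\Bigl(V\log\frac{es}{V}+\frac{L^2s}{M}\Bigr)
\]
and $C_d$ depends only on $d$.
\end{theorem}

\subsection{The sharp memory threshold}

\begin{theorem}[Learning or replay]\label{thm:threshold}
Suppose that Assumption~\ref{ass:regime} holds.
\begin{enumerate}
\item[(i)] If $c<1$, then $\Rg\to0$ and $\P(J_2=J_1+1)\to0$. In regime (V), also $\Rp\to0$ and $\Rd\to0$.
\item[(ii)] If $c>1$, then $\Rg/I(h_M)\to1$ and, for every fixed $A>0$,
\[
\P\bigl(J_n=J_1+n-1\text{ for all }1\le n\le A\log M\bigr)\to1 .
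\]
In regime (V), also $\Rd\to\infty$.
\end{enumerate}
\end{theorem}

The limiting probability that the generator continues along the training trajectory thus jumps from $0$ to $1$ at $c=1$.

\subsection{Generation over arbitrary horizons}

For stationary laws $Q$ and $P$, let $\bar d_T(Q,P)$ be the minimum of $T^{-1}\sum_{n=1}^T\P(U_n\ne U'_n)$ over couplings of $U\sim Q$ and $U'\sim P$. Ornstein's distance is $\bar d=\sup_T\bar d_T$. It equals $\lim_T\bar d_T$ because $T\bar d_T$ is superadditive. Two values in $\R^d$ count as a match only if they are equal.

Call $X$ \emph{Bernoulli} if $X_i=G((\varepsilon_{i+n})_{n\in\Z})$ for a measurable $G$ and an i.i.d.\ sequence $(\varepsilon_n)$. No regularity is required of $G$.

\begin{theorem}[Convergence of the generated law]\label{thm:dbar}
Suppose that Assumption~\ref{ass:regime} holds. Let $P$ be the law of $(X_i+h_\infty Z_i)_i$, which is the law of $X$ in regime (V).
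\begin{enumerate}
\item[(i)] If $c<1$ and $X$ is Bernoulli, then $\E\,\bar d(\hat Q,P)\to0$.
\item[(ii)] If $c>1$, then $\liminf_M\E\,\bar d(\hat Q,P)>0$.
\end{enumerate}
\end{theorem}

\begin{corollary}[A universal tuning]\label{cor:universal}
Take $L=\lceil\sqrt{\log M}\,\rceil$ and $h=M^{-1/(2dL)}$. For every ergodic $X$ satisfying Assumptions~\ref{ass:var} and~\ref{ass:energy}, all three risks tend to zero. If $X$ is also Bernoulli, then $\E\,\bar d(\hat Q,\mathrm{Law}(X))\to0$.
\end{corollary}

This is regime (V) with $c=1/2$. Both conclusions apply, for example, to stationary GARCH series with Gaussian innovations and finite variance. They also apply to every scalar stationary Gaussian series whose spectrum has a log-integrable density, including series with long memory.

\subsection{Rates and minimax optimality}

Fix $L\ge1$, $p\ge2$, $\beta\in(0,1]$ and $R>0$. Let $\mathfrak P$ be the class of laws satisfying Assumptions~\ref{ass:var} and~\ref{ass:energy} together with
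\[
\E|X_0|^p\le R,\qquad B(L,h)\le Rh^{2\beta}\quad\text{for all }h\in(0,1].
\]
We call the second condition entropic smoothness. It forces $X$ to be Markov of order $L$, but imposes no mixing. Put
\[
r=\Bigl(1+\frac Dp+\frac D{2\beta}\Bigr)^{-1}.
\]

\begin{theorem}[Minimax drift rate from one trajectory]\label{thm:minimax}
With $h=M^{-r/(2\beta)}$ and $M$ large,
\[
\sup_{\mathfrak P}\,(\Rg+\Rp+\Rd)\le CM^{-r}\log M .
\]
If $R\ge R_0(d,L,p)$, then for $M$ large,
\[
\inf_{\tilde\alpha}\sup_{\mathfrak P}\Rd(\tilde\alpha)\ge C^{-1}M^{-r}.
\]
The infimum is over all randomized estimators $(\tilde\alpha_j)$ based on the interpolated path $(S^j)_{2\le j\le M}$, and $C$ depends only on $(d,L,p,\beta,R)$. The lower bound remains true when $\mathfrak P$ is restricted to uniformly ergodic chains.
\end{theorem}

\begin{remark}[Nonlinear autoregressions]
Let $X_i=b(X_{i-L}^{i-1})+\varepsilon_i$ be stationary, with standard Gaussian innovations and a $\beta$-H\"older function $b$. Gibbs' inequality gives
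\[
B(L,h)\le\tfrac12\E\bigl|hZ_0+b(X_{-L}^{-1})-b(Y_{-L}^{-1})\bigr|^2\le Ch^{2\beta},\qquad h\le1.
\]
No contraction condition on $b$ is used.
\end{remark}

\section{Discussion and Limitations}

The threshold concerns the kernel estimator defined here and is not an impossibility result for other procedures. We do not treat the critical case $c=1$. The Gaussian kernel and the matched stopping time make the generator's windows distributed exactly as perturbed training windows. Compactly supported kernels and Euler schemes do not give this identity and are not covered.

Our integrated risks do not imply the uniform bounds of \cite{mp}. The minimax theorem is restricted to $\beta\le1$, uses a bandwidth that depends on $(\beta,p)$, and leaves a logarithmic gap. Theorem~\ref{thm:dbar} gives no rate. We report no experiments.

\section{Conclusion}

With a Gaussian kernel and matched stopping, the SBTS estimator learns the infinite-memory drift along one trajectory of any stationary ergodic series with finite variance and finite energy. For Bernoulli series in this class it also learns the law of the whole process. Both statements hold when $LI(h)/\log M$ tends to a limit below one, and both fail when the limit exceeds one.

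\appendix

\section{Proof roadmap and auxiliary notation}

Appendix~\ref{app:finite} proves Theorem~\ref{thm:finite}. Appendix~\ref{app:rec} proves the recurrence lemma, which Appendix~\ref{app:threshold} uses for Theorem~\ref{thm:threshold}. Appendices~\ref{app:dbar} and~\ref{app:minimax} prove Theorems~\ref{thm:dbar} and~\ref{thm:minimax}. We use standard properties of entropy and of mutual information $\mathrm{MI}$ freely \cite{ct,gray}.

Put $\kappa=(2\pi h^2)^{-d/2}$ and $\bar Y_i=\bar X_i+hZ_i$. Let $J$ be uniform on $\{1,\dots,M\}$ and independent of everything else. Given the data, $(\bar Y_{J+i})_{i\in\Z}$ is stationary with block densities $\hat f_k$. Consequently
\begin{equation}\label{eq:info}
\hat I_k:=\ent(\hat f_k)-kH_Z(h),
\end{equation}
which is the mutual information between $J$ and $\bar Y_{J-k}^{J-1}$ for the given data, is nondecreasing and concave in $k$. It satisfies $0=\hat I_0\le\hat I_k\le\log M$. Given the data and $\bar Y_{J-L}^{J-1}=\xi$, the law of $J$ is $w(\xi)$. With memory $k$, the $k$ indices $j=1,\dots,k$ have windows that wrap around. We call them \emph{seam} indices.

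\begin{proof}[Proof of Proposition~\ref{prop:bridge}]
For $t<1$, the law $\P_\nu$ on paths up to time $t$ has density $(1-t)^{-d/2}\int F(t,x_0,S_t,y)\,\nu(dy)$ with respect to Wiener measure. This is a positive martingale with logarithmic gradient $a_\nu$. For $h>0$, Girsanov's theorem identifies the drift and shows that the left side of the identity is the relative entropy of $\P_\nu$ and $\P_{\nu'}$ on $[0,\tau]$. Their likelihood ratio depends only on $S_\tau$. Moreover, $x_0+(S_\tau-x_0)/\tau$ is the endpoint plus independent Gaussian noise of variance $(1-\tau)/\tau=h^2$. This proves the claim for $h>0$. The case $h=0$ follows by monotone convergence, data processing and lower semicontinuity.
\end{proof}

Completing the square shows that, as a function of $y$,
\begin{equation}\label{eq:square}
F(t,x_0,x,y)\ \propto\ \exp\Bigl(-\frac{t|y-z|^2}{2(1-t)}\Bigr),\qquad z=x_0+\frac{x-x_0}{t},\quad 0<t<1 .
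\end{equation}
Hence $a_\nu-a_{\nu'}$ depends on $(x,x_0)$ only through $z$. Along $S^j$ we have $z=X_j+W^j_t/t$.

\begin{lemma}[Entropy limits]\label{lem:entropy}
Under Assumption~\ref{ass:regime}, both $H_{L}(h_M)$ and $H(h_M)$ tend to $H(h_\infty)$. Also $L=O(\log M)$ and $s=M^{o(1)}$. In regime (V), $L=o(\log M)$, $h=M^{-o(1)}$ and $h^{Ld}=M^{-c+o(1)}$.
\end{lemma}

\begin{proof}
Regime (F) is immediate. In regime (V), adding independent noise increases entropy, so for $k\le L+1$,
\[
H(0)\le H(h)\le H_L(h)\le k^{-1}\ent(Y_1^k).
\]
Entropy is upper semicontinuous under weak convergence with converging second moments. Let $M\to\infty$ and then $k\to\infty$ to get the first claim. It gives $I(h)=d\log(1/h)+O(1)\to\infty$. The rest follows from $LI(h)/\log M\to c$ and $L\to\infty$.
\end{proof}

\begin{lemma}[Risk and empirical information]\label{lem:identity}
Under Assumption~\ref{ass:var}, for any memory $0\le L<M$ and any $j$,
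\begin{equation}\label{eq:seam}
0\le\E\log\frac{\kappa}{q(\bar Y_j\mid\bar Y_{j-L}^{j-1})}\le C_d(L+1)s .
\end{equation}
Moreover,
\begin{equation}\label{eq:identity}
\Rg=H_L(h)-H_Z(h)-\E(\hat I_{L+1}-\hat I_L)+O_d(L^2s/M).
\end{equation}
\end{lemma}

\begin{proof}
We have $q\le\kappa$ and $f_L\le\kappa^L$. Jensen's inequality gives $f_{L+1}(z)\ge\kappa^{L+1}\exp(-\E|z-X_0^L|^2/(2h^2))$. So the expectation in \eqref{eq:seam} is at most $(L+1)(4m_2+dh^2)/(2h^2)$. Next,
\[
\Rg=-\frac1M\sum_{j=1}^M\E\log q(\bar Y_j\mid\bar Y_{j-L}^{j-1})-\E\bigl[\ent(\hat f_{L+1})-\ent(\hat f_L)\bigr].
\]
For $j>L$ we have $-\E\log q(\bar Y_j\mid\bar Y_{j-L}^{j-1})=H_L(h)$. By \eqref{eq:seam}, each seam term differs from this by at most $C_d(L+1)s$.
\end{proof}

\section{The finite-sample inequality}\label{app:finite}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Index a full period by $j=L+1,\dots,M+L$, so that the seam comes last. Put
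\[
k_j(\xi)=\varphi_h(\xi-\bar X_{j-L}^{j-1}),\quad b_j(\xi,y)=k_j(\xi)\varphi_h(y-\bar X_j),\quad
N_j=\sum_{i=L+1}^jk_i,\quad G_j=\sum_{i=L+1}^jb_i .
\]
Then $q_j=G_j/N_j$ and $q_{M+L}=\hat q$. Each $b_j$ integrates to one and is at most $\epsilon:=\kappa^{L+1}=M\delta$. For $j\le M$,
\begin{equation}\label{eq:comp}
\E[b_j\mid X_{<j}]=k_j\rho_j,\qquad \E b_j=f_{L+1}.
\end{equation}
Integrals below are over $(\xi,y)$. The logarithms of the Gaussian mixtures involved are integrable by Assumption~\ref{ass:var}.

\paragraph{1. Sequential decomposition.}
Gibbs' inequality at each $\xi$ gives $\int G_{j-1}\log q_j\le\int G_{j-1}\log q_{j-1}$. By induction, $\int G_{M+L}\log\hat q\le\sum_j\int b_j\log q_j$. Therefore
\[
M\Rg\le\sum_{j=L+1}^{M+L}\E\int b_j\log(q_j/q).
\]
Since $q_j\le\kappa$, the seam terms contribute at most $C_dL^2s$ by \eqref{eq:seam}. For $j\le M$,
\begin{equation}\label{eq:bias}
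\E\int b_j\log(\rho_j/q)=H_L(h)-\E\ent(\rho_0)\le B(L,h),
\end{equation}
because $\E\ent(\rho_0)\ge\E\ent(\nu_0)=H(0)$. It remains to bound $\sum_{j\le M}\E\int b_j\log(q_j/\rho_j)$.

\paragraph{2. Occupied and unoccupied points.}
Let $O_j=\{(\xi,y):G_{j-1}(\xi,y)\ge\epsilon\}$. This set is determined by $X_{<j}$, and $O_{L+1}$ is empty. Put $\theta_j=\E\int_{O_j^c}b_j$. Since $b_j\le\epsilon$, we have pointwise
\[
\sum_{j\le M}b_j\mathbf 1_{O_j^c}\le\min(G_M,2\epsilon)\le2\epsilon\log\Bigl(1+\frac{G_M}{\epsilon}\Bigr),\qquad
\sum_{j\le M}b_j\mathbf 1_{O_j}\log\frac{G_j}{G_{j-1}}\le\epsilon\log\Bigl(1+\frac{G_M}{\epsilon}\Bigr).
\]
The second bound follows by telescoping. As $\E G_M\le Mf_{L+1}$, Jensen's inequality yields
\begin{equation}\label{eq:occ}
\sum_{j\le M}\theta_j\le2MV,\qquad\sum_{j\le M}\E\int_{O_j}b_j\log\frac{G_j}{G_{j-1}}\le MV .
\end{equation}

On $O_j$, use $N_j\ge N_{j-1}$ to write $q_j\le(G_j/G_{j-1})\,q_{j-1}$. By \eqref{eq:comp} and $\log u\le2(\sqrt u-1)$, for $j\ge L+2$,
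\[
\E\int_{O_j}b_j\log\frac{q_{j-1}}{\rho_j}\le2\E\int k_j\sqrt{q_{j-1}\rho_j}-2(1-\theta_j)
=2\theta_j-\E\int k_j\bigl(\sqrt{q_{j-1}}-\sqrt{\rho_j}\bigr)^2 .
\]
The subtracted terms sum to $M\Rp$. By \eqref{eq:occ}, the sets $O_j$ therefore contribute at most $5MV-M\Rp$.

On $O_j^c$, put $\sigma^2=(m_2+dh^2)/V$. Using $q_j\le\kappa$ and $\log u\le u$,
\[
\log\frac{q_j}{\rho_j}\le\log\frac{\kappa}{V\varphi_\sigma(y)}+\frac{V\varphi_\sigma(y)}{\rho_j(y)}
=\log\frac1V+d\log\frac\sigma h+\frac{|y|^2}{2\sigma^2}+\frac{V\varphi_\sigma(y)}{\rho_j(y)} .
\]
Integrated against $b_j$ over the whole space, the last two terms have means $V/2$ and $V$. By \eqref{eq:occ}, the sets $O_j^c$ contribute at most $C_dMV\log(es/V)$. This proves the first inequality.

\paragraph{3. The drift.}
Let $\nu^L(\xi)=\mathrm{Law}(X_0\mid Y_{-L}^{-1}=\xi)$, so that $\nu^L(\xi)*\varphi_h=q(\cdot\mid\xi)$. Define $\alpha_j^L$ as $\hat\alpha_j$, with $\nu^L$ in place of $\hat\nu$. Given the data and $\bar Y_{J-L}^{J-1}=\xi$, the endpoint $X_J$ has law $\hat\nu(\xi)$. By \eqref{eq:square}, the starting point of the bridge does not affect drift differences. Adding the nonnegative seam terms and applying Proposition~\ref{prop:bridge} gives
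\[
\frac1{2M}\sum_{j=L+1}^M\E\int_0^\tau|\hat\alpha_j-\alpha_j^L|^2dt\le\Rg .
\]
Conditioning on $(X_{<j},Z_{<j})$, the same proposition gives
\[
\tfrac12\E\int_0^\tau|\alpha_j^L-\alpha_j^*|^2dt=H_L(h)-\E\ent(\rho_0).
\]
Finally, $a_{\nu'}=0$ for $\nu'=N(X_{j-1},\mathrm{Id})$. Hence
\[
\tfrac12\E\int_\tau^1|\alpha_j^*|^2dt=\E\KL(\nu_j\|\nu')-\E\KL(\rho_j\|\nu'*\varphi_h)\le\E\ent(\rho_0)-H(0)+2m_2h^2 .
\]
Since $|u+v|^2\le2|u|^2+2|v|^2$, we get $\Rd\le2\Rg+2B(L,h)+2m_2h^2$.
\end{proof}

\section{Recurrence for kernel weights}\label{app:rec}

The following quantity compares the weight that a perturbed window gives to shifted windows with the weight it gives to its own source:
\[
T_{m,k}=\sum_{1\le|u|\le M}\ \prod_{n=m+1}^{m+k}\frac{\varphi_h(Y_n-X_{n-u})}{\varphi_h(Y_n-X_n)} .
\]

\begin{lemma}[Noisy recurrence]\label{lem:rec}
Fix $\varepsilon>0$ and $A\ge1$, and let $M\to\infty$.
\begin{enumerate}
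\item[(a)] In regime (F), with $I=I(h)$, there is $\lambda>0$ such that for every sequence $k=k_M\to\infty$,
\[
\P\Bigl(\max_{0\le m\le Ak}T_{m,k}\le e^{-\lambda k}+Me^{-k(I-\varepsilon)}\Bigr)\to1 .
\]
\item[(b)] In regime (V), for every sequence $1\le k=o(\log M)$,
\[
\P\Bigl(\max_{0\le m\le A\log M}T_{m,k}\le M^{1+\varepsilon}h^{kd}\Bigr)\to1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Time reversal preserves the assumptions and the entropy rates. It therefore suffices to treat $u\ge1$, with a factor $2$ to spare.

(a) Put $\varepsilon'=\varepsilon/6$. The process $(X,Z)$ is ergodic. By Birkhoff's theorem, averages of an integrable function over the windows $[m+1,m+k]$ converge almost surely, uniformly in $0\le m\le Ak$. In particular, the denominators in $T_{m,k}$ are eventually all at least $e^{-k(H_Z(h)+\varepsilon')}$.

\emph{A quantized past.} Round $X_i$ to a point $X_i'$ of the lattice $\sigma\Z^d$. Put $\psi(y)=\sup_{|v|\le\sigma\sqrt d}\varphi_h(y-v)$, so that $\varphi_h(y-X_i)\le\psi(y-X_i')$. Fix $\sigma$ so small that $\int\psi\le e^{\varepsilon'}$.

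Let $U_i=(X_i',Y_i)$, and let $\eta_\ell$ be the entropy of $U_1^\ell$ with respect to counting measure times Lebesgue measure. Finite variance gives $\ell H_Z(h)\le\eta_\ell<\infty$. The increments of $\eta_\ell$ therefore decrease to a finite limit $\eta$, and
\[
\mathrm{MI}(U_1^\ell;U_{\le0})=\lim_{n\to\infty}(\eta_\ell+\eta_n-\eta_{n+\ell})=\eta_\ell-\ell\eta=o(\ell).
\]
Since $\ent(Y_1^\ell)\ge\ell H(h)$, we can fix $\ell$ with $\ent(Y_1^\ell\mid U_{\le0})\ge\ell(H(h)-\varepsilon')$. Let $g_i$ be the conditional density of $Y_{i+1}^{i+\ell}$ given $U_{\le i}$, evaluated at the realized block. Then $(\log g_i)$ is stationary, ergodic and integrable, with mean at most $-\ell(H(h)-\varepsilon')$.

\emph{Shifts $u\ge\ell$.} For $i<n\le i+\ell$, the variable $X'_{n-u}$ is determined by $U_{\le i}$. Hence
\[
\E\Bigl[g_i^{-1}\prod_{n=i+1}^{i+\ell}\psi(Y_n-X'_{n-u})\Bigm|U_{\le i}\Bigr]\le e^{\ell\varepsilon'} .
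\]
Put $\Sigma_m=\sum_{u=\ell}^M\prod_{n=m+1}^{m+k}\varphi_h(Y_n-X_{n-u})$. For each residue $a$ modulo $\ell$, let $\Pi_{m,a}$ be the product of the $g_i$ over $i\in[m,m+k-\ell]$ with $i\equiv a$. The corresponding blocks are disjoint and miss at most $2\ell$ points of the window. Bounding the missed factors by $\kappa$ and conditioning successively gives
\[
\E[\Sigma_m/\Pi_{m,a}]\le\max(1,\kappa)^{2\ell}Me^{k\varepsilon'}.
\]
There are $O(k)$ pairs $(m,a)$. By Markov's inequality, with probability tending to one, $\Sigma_m\le Me^{2k\varepsilon'}\Pi_{m,a}$ for all of them. Take the geometric mean over $a$ and apply Birkhoff's theorem:
\[
\Sigma_m\le Me^{2k\varepsilon'}\exp\Bigl(\frac1\ell\sum_{i=m}^{m+k-\ell}\log g_i\Bigr)\le Me^{-k(H(h)-4\varepsilon')} .
\]
These shifts thus contribute at most $Me^{-k(I-5\varepsilon')}$ to $T_{m,k}$.

\emph{Shifts $1\le u<\ell$.} For each such $u$, the logarithm of the corresponding term of $T_{m,k}$, divided by $k$, tends to $-\E|X_0-X_u|^2/(2h^2)$, uniformly in $m$. This limit is negative. Otherwise $X$ would be periodic and ergodic, hence supported on finitely many sequences, and $I$ would vanish. These finitely many terms give $e^{-\lambda k}$.

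(b) Given $(X_{<n},Z_{<n})$, the vector $Y_n$ has density $\rho_n$. So $\prod_n\varphi_h(Y_n-X_{n-u})/\rho_n(Y_n)$ has mean one for every $u\ge1$. By Markov's inequality, with probability tending to one, the sum over $u\ge1$ in $T_{m,k}$ is, for all $m\le A\log M$, at most
\[
M^{1+\varepsilon/2}\prod_{n=m+1}^{m+k}\frac{\rho_n(Y_n)}{\varphi_h(hZ_n)}\le M^{1+\varepsilon/2}h^{kd}\exp\sum_{n=m+1}^{m+k}\chi_n,
\]
where $\chi_n=\frac d2\log2\pi+\frac12|Z_n|^2+\log_+\rho_n(Y_n)$.

The variable $\chi_0$ is uniformly integrable in $h$. Indeed, $\Psi_a(v)=v(\log v-a)_+$ is convex. Identifying $\nu_0$ with its density, Jensen's inequality gives
\[
\E(\log\rho_0(Y_0)-a)_+=\E\int\Psi_a(\rho_0)\le\E\int\Psi_a(\nu_0).
\]
Assumptions~\ref{ass:var} and~\ref{ass:energy} imply $\E\int\nu_0|\log\nu_0|<\infty$, so the right side tends to zero as $a\to\infty$. Every window sum of $\chi_n$ is at most $ka+\sum_{1\le n\le A\log M+k}(\chi_n-a)_+$. Taking expectations, then $M\to\infty$, then $a\to\infty$, shows that the largest window sum is $o_\P(\log M)$.
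\end{proof}

\section{The memory threshold}\label{app:threshold}

For the estimator with memory $k$, define the self-weight and the seam weight by
\[
w_j^\circ=w_j(\bar Y_{j-k}^{j-1}),\qquad w_j^{\rm s}=\sum_{i=1}^kw_i(\bar Y_{j-k}^{j-1}).
\]
Direct integration gives, for every $n$,
\begin{equation}\label{eq:weights}
\E\log(Mw_J^\circ)=\E\hat I_k,\qquad\E(Mw^\circ_J)^{-1}=1,\qquad\E w^{\rm s}_{J+n}=k/M .
\end{equation}
The second identity shows that the negative part of $\log(Mw_J^\circ)$ has mean at most one. For $k<j\le M$, the non-seam weights sum to at most $w_j^\circ(1+T_{j-k-1,k})$. Hence
\begin{equation}\label{eq:self}
w_j^\circ\ge\frac{1-w_j^{\rm s}}{1+T_{j-k-1,k}}\ge1-w_j^{\rm s}-T_{j-k-1,k}.
\end{equation}
By stationarity and the independence of $J$, Lemma~\ref{lem:rec} applies to windows starting at $J-k$. The probability that $J$ lies within $O(\log M)$ of either end of the sample tends to zero.

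We couple the generator with $(\bar Y_{J+n})$ as follows. Start from the window $\bar Y_{J-L}^{J-1}$ and take $J_1=J$, which has the required conditional law. Use the noise $hZ_{J+n-1}$ at step $n$. As long as the anchors are consecutive, $\hat Y_n=\bar Y_{J+n-1}$, and the next anchor is consecutive with probability $w^\circ_{J+n}$. Thus, with $k=L$,
\begin{equation}\label{eq:couple}
\P(J_2=J_1+1)=\E w_J^\circ,\qquad
\P(J_1,\dots,J_T\text{ not consecutive})\le\E\min\Bigl(1,\sum_{n=1}^{T-1}(1-w_{J+n}^\circ)\Bigr).
\end{equation}
Finally, Lemmas~\ref{lem:entropy} and~\ref{lem:identity} give
\begin{equation}\label{eq:riskinfo}
\Rg=I(h_M)-\E(\hat I_{L+1}-\hat I_L)+o(1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
\emph{Risks in regime (V).} Choose $\lambda>0$ with $(1+\lambda)c<1$. Let $\mathcal B\subset\R^D$ be the centered ball of radius $h^{-\lambda}\sqrt D$. Its volume is at most $(2\pi eh^{-2\lambda})^{D/2}$. By Lemma~\ref{lem:entropy}, $\delta|\mathcal B|\le M^{(1+\lambda)c-1+o(1)}$. Use $\log(1+u)\le u$ outside $\mathcal B$. Inside, use $\log(1+u)\le\sqrt u$ and the Cauchy--Schwarz inequality. Since $h=M^{-o(1)}$,
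\[
V\le\P(Y_0^L\notin\mathcal B)+\sqrt{\delta|\mathcal B|}=O(h^{2\lambda}).
\]
The function $v\mapsto v\log(es/v)$ increases on $(0,1]$, so $\mathcal E\to0$. Also $B(L,h)\to0$ by Lemma~\ref{lem:entropy}. Theorem~\ref{thm:finite} shows that all three risks vanish.

\emph{Risk in regime (F).} Apply \eqref{eq:identity} with each memory $0,\dots,L-1$ and use that risks are nonnegative. Summing gives
\[
\E\hat I_L\le\sum_{l<L}\bigl(H_l(h)-H_Z(h)\bigr)+o(1)=LI+o(L).
\]
Fix $c'\in(c,1)$ and put $k=\lfloor c'\log M/I\rfloor$, so that $e^{kI}\le M$. By \eqref{eq:self} and Lemma~\ref{lem:rec}(a), the estimator with memory $k$ satisfies $Mw_J^\circ\ge e^{k(I-\varepsilon)}/6$ with probability tending to one, for every $\varepsilon>0$. Then \eqref{eq:weights} gives $\E\hat I_k\ge kI-o(k)$. By concavity, and since $k-L$ is of order $k$,
\[
\E(\hat I_{L+1}-\hat I_L)\ge\frac{\E\hat I_k-\E\hat I_L}{k-L}\ge I-o(1).
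\]
Now \eqref{eq:riskinfo} gives $\Rg\to0$.

\emph{Anchors.} Let $\xi=\bar Y_{J-L}^{J-1}$. For any density $g$ on $\R^{Ld}$ we have $\E[g(\xi)/\hat f_L(\xi)]=1$. Therefore, with memory $L$,
\[
\log(Mw_J^\circ)\le\log\frac{\varphi_h(hZ_{J-L}^{J-1})}{g(\xi)}+O_\P(1).
\]
In regime (V), take $g=\varphi_1$. The right side is at most $Ld\log(1/h)+O_\P(L)=(c+o_\P(1))\log M$. In regime (F), take for $g$ the order-$\ell$ Markov approximation of $f_L$. By Birkhoff's theorem the right side is $L(H_\ell(h)-H_Z(h)+o_\P(1))$, and $H_\ell(h)-H_Z(h)$ is arbitrarily close to $I$ for large $\ell$. In both regimes $c<1$ gives $w_J^\circ\to0$ in probability. Conclude by \eqref{eq:couple}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Let $k=\lfloor\vartheta L\rfloor$ with $1/c<\vartheta\le1$. In either regime, Lemma~\ref{lem:rec} provides $\lambda>0$ such that $\max_{0\le m\le A\log M}T_{m,k}\le M^{-\lambda}$ with probability tending to one. By \eqref{eq:weights} and \eqref{eq:self},
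\[
\sum_{0\le n\le A\log M}(1-w_{J+n}^\circ)\to0\quad\text{in probability}.
\]
For $\vartheta=1$, this and \eqref{eq:couple} prove the replay statement. For $\vartheta<1$, it gives $\E\hat I_k=(1-o(1))\log M$. Monotonicity and concavity then yield
\[
0\le\E(\hat I_{L+1}-\hat I_L)\le\frac{\log M-\E\hat I_k}{L-k}=o(I(h_M)).
\]
By \eqref{eq:riskinfo}, $\Rg/I(h_M)\to1$.

In regime (V), fix $t\in(0,1)$. The weight in \eqref{eq:square} is bounded in $y$, and so is its product with $y-z$. The law of $z-X_J$ does not depend on $M$. Since $w_J^\circ\to1$ and $\tau\to1$, it follows that
\[
\hat\alpha_J(t)-\frac{X_J-S_t^J}{1-t}\to0\quad\text{in probability}.
\]
For each $j$, the vector $(X_j-S^j_t)/(1-t)$ has second moment at least $dt/(1-t)$, where $d$ is the dimension. This is not integrable at $t=1$, whereas $\alpha_j^*$ has finite energy. Fatou's lemma gives $\Rd\to\infty$.
\end{proof}

\section{Convergence in Ornstein's distance}\label{app:dbar}

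We use two published results.

\emph{Finite determination} \cite{ornstein}, \cite[Chapter IV]{shields}. Let $P$ be the law of a finite-valued Bernoulli process. If stationary ergodic laws $Q_n$ on the same alphabet converge to $P$ in finite-dimensional distributions and in entropy rate, then $\bar d(Q_n,P)\to0$.

\emph{Marton's inequality} \cite{marton}. A law $\mu$ on $T$ coordinates and a product law $\mu'$ can be coupled so that the expected fraction of unequal coordinates is at most $\sqrt{\KL(\mu\|\mu')/(2T)}$.

Let $\gamma$ be the standard Gaussian law on $\R^d$. Below, $\cA$ ranges over a refining sequence of finite partitions that generates the Borel sets, with cells of positive volume and null boundary. Write $\cA Q$ for the law of the sequence of cells, and $Q_T$ for the law of $T$ consecutive coordinates. For stationary $Q$ put
\[
\sK(Q)=\sup_T\frac1T\KL(Q_T\|\gamma^{\otimes T}),\qquad\sK_\cA(Q)=\sup_T\frac1T\KL\bigl(\cA Q_T\|(\cA\gamma)^{\otimes T}\bigr).
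\]
By superadditivity, both suprema are limits. Exchanging suprema shows that $\sK_\cA\uparrow\sK$. The functional $\sK$ is weakly lower semicontinuous. For $U\sim Q$ with finite variance,
\begin{equation}\label{eq:K}
\begin{aligned}
\sK(Q)&=\tfrac d2\log2\pi+\tfrac12\E|U_1|^2-(\text{differential entropy rate of }Q),\\
\sK_\cA(Q)&=-\E\log\gamma(\cA(U_1))-(\text{entropy rate of }\cA Q).
\end{aligned}
\end{equation}

\begin{lemma}[Finite determination on $\R^d$]\label{lem:fd}
Let $P$ be Bernoulli with $\sK(P)<\infty$. If stationary ergodic laws $Q_n$ converge weakly to $P$ and $\sK(Q_n)\to\sK(P)$, then $\bar d(Q_n,P)\to0$.
\end{lemma}

\begin{proof}
The marginals of $P$ have densities, so $\cA Q_n\to\cA P$ in finite-dimensional distributions. Hence $\liminf\sK_\cA(Q_n)\ge\sK_\cA(P)$.

Let $\cA'$ refine $\cA$. The difference $\sK_{\cA'}-\sK_\cA$ is a linear function of the cell probabilities minus the conditional entropy rate of the fine cells given the coarse cells. By subadditivity, this rate is an infimum of continuous functions of the cell-sequence laws. So $\liminf(\sK_{\cA'}-\sK_\cA)(Q_n)\ge(\sK_{\cA'}-\sK_\cA)(P)$. Since $\sK_{\cA'}\le\sK$,
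\[
\limsup\sK_\cA(Q_n)\le\sK(P)-\sK_{\cA'}(P)+\sK_\cA(P).
\]
Refining $\cA'$ gives $\sK_\cA(Q_n)\to\sK_\cA(P)$. The entropy rates of $\cA Q_n$ therefore converge to that of $\cA P$. Finite determination gives $\bar d(\cA Q_n,\cA P)\to0$.

Let $Q^\cA$ be obtained from $Q$ by redrawing each coordinate independently from $\gamma$ conditioned on its cell. Then $\bar d(Q_n^\cA,P^\cA)\le\bar d(\cA Q_n,\cA P)$. Apply Marton's inequality conditionally on the cells. The chain rule and Jensen's inequality give $\bar d(Q,Q^\cA)^2\le(\sK(Q)-\sK_\cA(Q))/2$. By the triangle inequality,
\[
\limsup\bar d(Q_n,P)\le\sqrt{2(\sK(P)-\sK_\cA(P))},
\]
which tends to zero as $\cA$ is refined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dbar}]
(i) For $T\le L+1$, the law $\hat Q_T$ has density $\hat f_T$. By the ergodic theorem, $\hat Q\to P$ weakly almost surely. Hence $\liminf\sK(\hat Q)\ge\sK(P)$ almost surely.

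The entropy rate of $\hat Q$ is $H_Z(h)+\hat I_{L+1}-\hat I_L$. By \eqref{eq:identity}, Lemma~\ref{lem:entropy} and $\Rg\to0$, its mean tends to $H(h_\infty)$. Then \eqref{eq:K} gives $\E\sK(\hat Q)\to\sK(P)<\infty$. Also $\E(\sK(P)-\sK(\hat Q))_+\to0$ by bounded convergence. Together these give $\sK(\hat Q)\to\sK(P)$ in $L^1$.

The law $P$ is Bernoulli. Lemma~\ref{lem:fd}, applied along almost surely convergent subsequences, shows that $\bar d(\hat Q,P)\to0$ in probability. Since $\bar d\le1$, the mean tends to zero.

(ii) Suppose that $\E\bar d(\hat Q,P)\to0$ along a subsequence. Put $T=\lfloor A\log M\rfloor$. By replay and the coupling preceding \eqref{eq:couple}, the total variation distance between $\hat Q_T$ and the law with density $\hat f_T$ tends to zero in mean.

Write $\mathsf H$ for Shannon entropy. Conditioning on $J$ shows that the cell sequence under $\hat f_T$ has expected entropy at most $\log M+T\,\mathsf H(\cA(Y_0)\mid X_0)$. By Fano's inequality, entropy per symbol on a fixed finite alphabet is uniformly continuous for $\bar d_T$, uniformly in $T$. Let $M\to\infty$ and then $A\to\infty$. The entropy rate of $\cA P$ is then at most $\mathsf H(\cA(X_0+h_\infty Z_0)\mid X_0)$. In regime (V) this step uses that $X_0$ avoids cell boundaries almost surely. By \eqref{eq:K},
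\[
\sK(P)\ge\sK_\cA(P)\ge\E\,\KL\bigl(\cA N(X_0,h_\infty^2\mathrm{Id})\,\|\,\cA\gamma\bigr).
\]
As $\cA$ is refined, the right side increases to $\sK(P)+I(h_\infty)$ in regime (F), and to $+\infty$ in regime (V). Both contradict $\sK(P)<\infty$.
\end{proof}

\section{Minimax upper and lower bounds}\label{app:minimax}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
Fix $0<a<D/(p+D)$ and put $\varrho=\delta^{-1/(p+D)}$. Use $\log(1+u)\le u$ on $\{|z|>\varrho\}$ and $\log(1+u)\le u^a/a$ elsewhere. The inequalities of Markov and H\"older give
\[
V\le C\varrho^{-p}+C\delta^{1-a}\bigl(\E|Y_0^L|^p\bigr)^a\Bigl(\int_{|z|\le\varrho}|z|^{-pa/(1-a)}dz\Bigr)^{1-a}\le C\delta^{p/(p+D)} .
\]
For the stated bandwidth, $h^{2\beta}=(Mh^D)^{-p/(p+D)}=M^{-r}$. Also $h^2\le M^{-r}$, and $s/M\le C/(Mh^D)\le CM^{-r}$ because $D\ge2$. Apply Theorem~\ref{thm:finite}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
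We use a hypercube prior, as in Assouad's method.

\paragraph{1. Construction.}
Put $\theta=c_0M^{-r}\le1/4$, with $c_0$ chosen below, and $\eta=\theta^{1/(2\beta)}$. Choose an even $n$ with $\theta^{-1/p}\le n\eta\le3\theta^{-1/p}$. Tile $[1,1+n\eta]^d$ by $N=n^d$ \emph{far} cubes of side $\eta$, and group them in ordered pairs. There is one \emph{near} cube, $[-\frac12,\frac12]^d$. A \emph{label} $\mathfrak c$ consists of a sequence of $L$ far cubes and one pair. Each label receives a sign $\omega_{\mathfrak c}\in\{-1,1\}$.

Define a stationary sequence of cubes $(U_i)$. Their types form a two-state Markov chain, which moves from near to far with probability $\theta$ and from far to near with probability $1/2$. Given the types, far cubes are drawn successively and uniformly, with one exception. If the preceding $L$ cubes are all far, the two cubes of each pair have probabilities $(1\pm\omega_{\mathfrak c}/2)/N$, where $\mathfrak c$ is the corresponding label. Thus:
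\begin{equation}\label{eq:flat}
\text{given all types and all earlier cubes, each far cube has probability at most }3/(2N).
\end{equation}
Given the cubes, draw the $X_i$ independently from the density $\prod_{l=1}^d2\cos^2(\pi x_l)$ on $[-\frac12,\frac12]^d$, translated and scaled to $U_i$. This density is bounded and has finite Fisher information. The series is Markov of order $L$ and has finite energy. It regenerates at each near time, which occurs with conditional probability at least $1/2$ at every step. It is therefore uniformly ergodic.

\paragraph{2. Membership in $\mathfrak P$.}
A given time is far with probability at most $2\theta$, so $\E|X_0|^p\le C$. Let $\Theta$ be the pattern of types at times $0,\dots,L$. It is a function of $X_0^L$. Using $H(0)=H_L(0)$ and $\ent(Y_1^L)\ge\ent(X_1^L)$,
\[
B(L,h)\le\ent(Y_0^L)-\ent(X_0^L)\le\ent(Y_0^L\mid\Theta)-\ent(X_0^L\mid\Theta).
\]
By de Bruijn's identity and the monotonicity of Fisher information, adding $hZ$ raises an entropy by at most $h^2/2$ times the Fisher information. The all-near pattern therefore contributes at most $Ch^2$.

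The other patterns have total probability at most $C\theta$. For each of them, conditioning further on the cubes bounds the increase by $Ch^2/\eta^2$. The increase is also at most $C$. Indeed, if the pattern has $l$ far times, \eqref{eq:flat} shows that the entropy before smoothing is at least $ld\log(n\eta)-C$. The Gaussian maximum-entropy bound shows that afterwards it is at most $ld\log(n\eta)+C$. So for $h\le1$,
\[
B(L,h)\le Ch^2+C\theta\min(1,h^2/\eta^2)\le Ch^2+C\theta(h/\eta)^{2\beta}\le2Ch^{2\beta}.
\]
These constants depend only on $(d,L,p)$, and they determine $R_0$.

\paragraph{3. Labels that occur once.}
Fix $L+2\le j\le M$. An all-far window $U_{i-L}^i$ determines a label $\mathfrak c_i$. Let $A_j$ be the event that $U_1$ is near and $U_{j-L}^j$ is all far. Then $\P(A_j)\ge2^{-L-2}\theta$. Let $A_j'\subset A_j$ require also that no earlier observed window has label $\mathfrak c_j$. Let $A_j''\subset A_j'$ require the same of the later observed windows. Put
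\[
\zeta=\frac{3L}{N}+2(2\theta M+1)\Bigl(\frac3{2N}\Bigr)^{L+1}.
\]
We have $N\to\infty$ and $\theta M/N^{L+1}\le M\theta^{1/r}=c_0^{1/r}$. Choose $c_0$ so that $\zeta\le2^{-L-4}$ for large $M$.

By \eqref{eq:flat}, given the types, two all-far windows share a label with probability at most $2(3/(2N))^{L+1}$, even if they overlap. Given a far time $i$, a later time $i'$ is far with probability at most $2\theta+2^{-(i'-i)}$. Hence $\P(A_j\setminus A_j')\le2\theta\zeta$, and so
\[
\P(A_j')\ge2^{-L-3}\theta .
\]
Given the path up to time $j$, each of the next $L$ windows has label $\mathfrak c_j$ with probability at most $3/N$. The remaining windows are bounded as above. So on $A_j'$, the event $A_j''$ has conditional probability at least $1-\zeta\ge1/2$.

\paragraph{4. Separation of the drifts.}
Fix $\omega$, a past ending in $L$ far cubes, and a label $\mathfrak c$ beginning with those cubes. Let $\nu$ be the law of $X_j$ given this past. Let $\nu'$ be the same law with $\omega_{\mathfrak c}$ reversed. Put $\Gamma=\int_0^1|a_\nu-a_{\nu'}|^2dt$, evaluated along $S^j$. Let $E$ be the event that $X_j$ falls in the pair of $\mathfrak c$, and let $e_t$ be its conditional probability given the bridge up to time $t$.

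Under $\P_\nu$, the density process $\Lambda_t$ of $\P_{\nu'}$ is a continuous martingale starting at one. Its terminal value is $3$ or $1/3$ on $E$, and $1$ off $E$. Thus $|\Lambda_t-1|\le2e_t$, and Girsanov's theorem gives $d\langle\Lambda\rangle_t\le9|a_\nu-a_{\nu'}|^2dt$. By It\^o's formula for $|\Lambda_t-1|^3$,
\[
\E[\Gamma\mathbf 1_E]=\E\int_0^1e_t|a_\nu-a_{\nu'}|^2dt\ge\frac1{18}\E\int_0^1|\Lambda_t-1|\,d\langle\Lambda\rangle_t
=\frac1{54}\E|\Lambda_1-1|^3\ge\frac4{729}\P(E).
\]
Write $\Gamma_j$ for $\Gamma$ with $\mathfrak c=\mathfrak c_j$. Sum the last bound over the labels not seen before time $j$, and use Step 3. For every $\omega$,
\[
\E[\Gamma_j\mathbf 1_{A_j''}]\ge\tfrac12\E[\Gamma_j\mathbf 1_{A_j'}]\ge\tfrac2{729}\P(A_j')\ge c_1\theta ,
\]
where $c_1>0$ depends only on $L$.

\paragraph{5. Bayes risk.}
Let the signs be independent and uniform. When $U_1$ is near, the likelihood of the interpolated path depends on $\omega$ only through one factor $1\pm\omega_{\mathfrak c_i}/2$ for each observed all-far window. On $A_j''$, given the path and all other signs, the two values of $\omega_{\mathfrak c_j}$ therefore have probabilities $3/4$ and $1/4$. They give two candidates for $\alpha_j^*$ at squared $L^2$ distance $\Gamma_j$. Every estimator thus satisfies
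\[
\E\int_0^1|\tilde\alpha_j-\alpha_j^*|^2dt\ge\tfrac3{16}\E[\Gamma_j\mathbf 1_{A_j''}]\ge\tfrac3{16}c_1\theta .
\]
Averaging over $j$ bounds the Bayes risk, and hence the minimax risk, below by a constant times $M^{-r}$.
\end{proof}

\end{document}
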